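# A LEVENBERG-MARQUARDT METHOD WITH LAZY LINEARIZATION FOR ABSOLUTE VALUE EQUATIONS ASSOCIATED WITH SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ax-|x|=b$ over a product of $r$ second-order cones of total dimension $n$. Miao, Yao, Yang and Chen showed that a Levenberg-Marquardt method converges when all singular values of $A$ exceed 1. We modify the method so that each cone is relinearized on its own schedule. The new method converges whenever the equation is uniquely solvable for every $b$. Suppose also that the solution is Lipschitz in $b$ with constant $\kappa\ge1$, as it is under the singular value condition. Then the residual is reduced by a factor $\varepsilon$ in $O(n^3\log\log(4\kappa/\varepsilon))$ real arithmetic operations, plus an overhead that is polynomial in $n,\kappa$ and independent of $\varepsilon$, $b$ and the starting point. The implied constant is absolute. For fixed $\kappa$, each cone is linearized at most $\log_2\log_2(1/\varepsilon)+O(1)$ times, whereas the generalized Newton method can need asymptotically $r$ times as many linearizations. If the singular values exceed 1 by a fixed margin, the standard absolute value equation is solved exactly in $O(n^3)$ operations.

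*Key words and phrases.* Second-order cone, absolute value equation, Levenberg-Marquardt method, partial updating, arithmetic complexity.

## 1. Introduction.

An absolute value equation (AVE) has the form
$$F(x):=Ax-|x|-b=0,\tag{1}$$
with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. In the standard AVE [14, 22], the absolute value is taken componentwise. In the AVE associated with second-order cones (SOCAVE) [11], it is the Jordan absolute value belonging to a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$. The standard AVE is the case $n_1=\cdots=n_r=1$.

Work on (1) concerns both solvability and algorithms; see the survey [10]. On the side of solvability, we use three conditions.

- **(A1)** The map $x\mapsto Ax-|x|$ is injective.
- **(A2)** There is $\kappa\ge1$ such that $\|x-y\|\le\kappa\|F(x)-F(y)\|$ for all $x,y$.
- **(A3)** $\sigma_{\min}(A)>1$.

Clearly (A2) implies (A1). Since $|\cdot|$ is nonexpansive, (A3) implies (A2) with $\kappa=\max\{1,(\sigma_{\min}(A)-1)^{-1}\}$, and under (A3) we always mean this value of $\kappa$. Condition (A2) is strictly weaker than (A3). For example, it holds for every block triangular $A$ whose diagonal blocks satisfy (A3).

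On the side of algorithms, there are generalized Newton methods [11], smoothing Newton methods [2, 15] and dynamical systems [3]. For the related complementarity problems, smoothing methods converge under a uniform nonsingularity property [5]. For a single cone, a bisection-Newton method works under global unique solvability [24]. Following [12], Miao, Yao, Yang and Chen [16] applied the Levenberg-Marquardt direction
$$d=-(J^TJ+\mu I)^{-1}J^TH\tag{2}$$
with Armijo line search, where $H$ is a smoothing of $F$ and $J=H'$. Their main result [16, Theorem 3.2] gives convergence to the solution under (A3), and they add a remark on local quadratic convergence.

A local rate does not bound the total work, because the region of quadratic convergence can shrink with the nonzero spectral values of the solution. The published global bounds that we know for products of cones are of two kinds. Path-following methods for monotone problems use $O(\sqrt r\log(1/\varepsilon))$ linear systems from a suitable starting point; see [8] and, for a smoothing Newton method in conic programming, [6]. Methods of real algebraic geometry depend on the accuracy only through $\log\log(1/\varepsilon)$, but carry a factor exponential in the dimension [20]. For the standard AVE, Radons [19] gave a direct $O(n^3)$ method under conditions such as $\|A^{-1}\|_\infty<1/2$.

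In this paper, we combine Levenberg-Marquardt steps with a linear model that is updated one cone at a time. The method needs no knowledge of $\kappa$ and converges under (A1). Under (A2), for every $b$ and every starting point, it reduces the residual by a factor $\varepsilon$ in
$$O\big(n^3\log\log(4\kappa/\varepsilon)+S\,rn^2\log^2(2\kappa)\big)\tag{3}$$
operations. Here $S=\sqrt r\,\kappa^4$ in general and $S=\kappa$ under (A3). Under (A3), a variant that knows $\kappa$ has an overhead polylogarithmic in $\kappa$.

The main point is that the first term of (3) does not contain $r$. It equals the cost of Newton's method on a smooth dense system started inside its region of quadratic convergence. Newton's method itself does not achieve this for (1). We give instances with $\sigma_{\min}(A)\ge5$ on which it takes about $r\log_2\log_2(1/\varepsilon)$ full steps.

Several ideas come from earlier work. Charging iterations to the scales present in the solution follows Vavasis and Ye [23] and Monteiro and Tsuchiya [17], whose bound for linear programming contains a term $n^2\log\log(1/\varepsilon)$. Partial updating of an inverse goes back to Karmarkar [13]. Separate linearization points for separate components occur in incremental Newton methods [21], and lazy updates of an entire semismooth Newton matrix are studied in [1]. The ingredient added here is an update schedule under which the count for each cone is independent of the number of cones.

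Norms are Euclidean, logarithms have base 2, and all constants in $O(\cdot)$ are absolute. The $i$th block of $x$ is $x^i$. An operation is an exact real arithmetic operation, square root or comparison. We make no claim about bit complexity.

Section 2 collects the estimates for the cone. Section 3 presents and analyzes the method. Section 4 compares it with Newton's method on an explicit problem.

## 2. Preliminaries.

We first describe one cone $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\}$; see [4, 7]. The Jordan product is $x\circ y=(x^Ty,\ x_1y_2+y_1x_2)$, with identity $e=(1,0)$. Every $x$ has the spectral decomposition $x=\lambda_1u_x^{(1)}+\lambda_2u_x^{(2)}$, where
$$\lambda_j=\lambda_j(x)=x_1+(-1)^j\|x_2\|,\qquad u_x^{(j)}=\tfrac12\big(1,(-1)^j\omega\big),\qquad \omega=x_2/\|x_2\|.$$
If $x_2=0$, then $\omega$ is any unit vector. Scalar functions act on $x$ through its spectral values, which defines $|x|$, $x^{-1}$ and $x_\pm=(|x|\pm x)/2$. The vectors $x_\pm$ lie in the cone and are orthogonal. Conversely,
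$$u,v\in\mathcal K^m,\quad u^Tv=0\quad\Longrightarrow\quad |u-v|=u+v.\tag{4}$$

Put
$$s(x)=\max_j|\lambda_j(x)|,\qquad \ell(x)=\min_j|\lambda_j(x)|,\qquad \operatorname{sg}(x)=(\operatorname{sgn}\lambda_1(x),\operatorname{sgn}\lambda_2(x)).$$
Direct calculation gives
$$\|x\|\le s(x)=|x_1|+\|x_2\|,\qquad |\lambda_j(x)-\lambda_j(y)|\le\sqrt2\|x-y\|,\qquad \|x\circ x\|\le\sqrt2\|x\|^2.\tag{5}$$

Let $[c_1,c_2;c]_x$ be the symmetric matrix with eigenvalue $c_j$ on $u_x^{(j)}$ and eigenvalue $c$ on the orthogonal complement of these two vectors. Whenever $x_2=0$ or $m=1$, the three numbers used below coincide, and the matrix is $cI$.

For $\rho>0$, we use the smoothing $\Phi_\rho(x)=\sqrt{x\circ x+\rho^2e}$, which is the case $p=2$ in [16]. With $\phi_j=\sqrt{\lambda_j^2+\rho^2}$, its Jacobian [4] is
$$\Phi_\rho'(x)=\Big[\frac{\lambda_1}{\phi_1},\frac{\lambda_2}{\phi_2};\frac{\lambda_1+\lambda_2}{\phi_1+\phi_2}\Big]_x .$$
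Its limit as $\rho\downarrow0$ is
$$V(x)=[\operatorname{sgn}\lambda_1,\operatorname{sgn}\lambda_2;a(x)]_x,\qquad a(x)=\frac{x_1}{N(x)},\qquad N(x)=\max\{|x_1|,\|x_2\|\},$$
with $V(0)=0$. These matrices have norm at most 1, so $\Phi_\rho$ and $|\cdot|$ are nonexpansive. Also $|x|=V(x)x=(N(x),a(x)x_2)$.

We also need a scaling of Nesterov-Todd type [18]. Let $w_j=(\phi_j-\lambda_j)/\rho>0$ and $G=G_\rho(x)=[w_1,w_2;\sqrt{w_1w_2}]_x$. A vector $\alpha_1u_x^{(1)}+\alpha_2u_x^{(2)}+z_\perp$, with $z_\perp$ orthogonal to both spectral vectors, lies in the cone exactly when $\alpha_1,\alpha_2\ge0$ and $\alpha_1\alpha_2\ge\|z_\perp\|^2$. Hence $G$ maps the cone onto itself. From $1/w_j=(\phi_j+\lambda_j)/\rho$ we obtain
$$\Phi_\rho(x)\pm x=\rho\,G^{\mp1}e,\qquad \Phi_\rho'(x)=(G^{-1}-G)(G^{-1}+G)^{-1}.\tag{6}$$

On the product $\mathcal K$, the vectors and matrices above are defined block by block. Then $\|e\|=\sqrt r$ and $\|\Phi_\rho(x)-|x|\|\le\sqrt r\rho$.

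**Lemma 2.1.** *For all $x,h\in\mathbb R^n$, we have $\|\Phi_\rho(x+h)-\Phi_\rho(x)-\Phi_\rho'(x)h\|\le2\|h\|^2/\rho$.*

*Proof.* Let $y=\Phi_\rho(x)$ and $q=\Phi_\rho(x+h)-y$, so that $\|q\|\le\|h\|$. The identity $y\circ y=x\circ x+\rho^2e$ gives $y\circ\Phi_\rho'(x)h=x\circ h$ and $2y\circ q+q\circ q=2x\circ h+h\circ h$. Thus
$$2y\circ(q-\Phi_\rho'(x)h)=h\circ h-q\circ q.$$
Multiplication by $y$ is a symmetric map with eigenvalues at least $\rho$. The claim follows from (5). □

**Lemma 2.2.** *Under (A1), the matrices $A$ and $A-\Phi_\rho'(x)$ are nonsingular. Under (A2), the inverses of $A$, $A-\Phi_\rho'(x)$ and $A-V(x)$ exist and have norm at most $\kappa$, for all $x\in\mathbb R^n$ and $\rho>0$.*

*Proof.* Given $h$, put $\eta=(G^{-1}+G)^{-1}h$ and
$$y=G^{-1}\eta_+-G\eta_-,\qquad z=G^{-1}\eta_--G\eta_+ .$$
Both are differences of orthogonal vectors in $\mathcal K$. By (4) and (6),
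$$y-z=h,\qquad |y|-|z|=(G^{-1}-G)\eta=\Phi_\rho'(x)h.$$
Therefore $(A-\Phi_\rho'(x))h=F(y)-F(z)$, which proves the claims for $A-\Phi_\rho'(x)$. For $A$, take $x=0$. For $A-V(x)$, let $\rho\downarrow0$. □

The next lemma measures how well a linearization made at $\xi$ represents the absolute value at $z$.

**Lemma 2.3.** *Consider one cone $\mathcal K^m$ with $m\ge2$. If $\|\xi-z\|\le\delta$ and $s:=s(z)\ge6\delta>0$, then*
$$\|V(\xi)z-|z|\|\le\frac{24\delta^2}{s}+\begin{cases}0&\text{if }\operatorname{sg}(\xi)=\operatorname{sg}(z),\\ 2\ell(z)&\text{otherwise.}\end{cases}$$

*Proof.* By (5), corresponding spectral values of $\xi$ and $z$ differ by less than $s/4$. If $\|z_2\|\le s/4$, both spectral values of $z$ have the sign of $z_1$ and modulus at least $s/2$. Then $V(\xi)=V(z)=\pm I$, and the left side vanishes.

Now let $\|z_2\|>s/4$, so that $\xi_2\ne0$. Put $\omega=\xi_2/\|\xi_2\|$, $\hat z=(z_1,\|z_2\|\omega)$ and $h=z-\hat z$. Then $\|h\|\le2\delta$ and $|z|-|\hat z|=a(z)h$. Hence
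$$V(\xi)z-|z|=\big(V(\xi)\hat z-|\hat z|\big)+\big(V(\xi)-a(\xi)I\big)h+\big(a(\xi)-a(z)\big)h.$$

The first term equals $\sum_j(\operatorname{sgn}\lambda_j(\xi)-\operatorname{sgn}\lambda_j(z))\lambda_j(z)u_\xi^{(j)}$. A spectral value of modulus $s$ contributes nothing. So this term has norm at most $2\ell(z)$, and it vanishes if the signs agree.

The matrix in the second term has norm at most 2 and vanishes on the orthogonal complement of $u_\xi^{(1)},u_\xi^{(2)}$. The projection of $h$ onto their span has length
$$\|z_2\|-\omega^Tz_2=\frac{\|h\|^2}{2\|z_2\|}\le\frac{8\delta^2}s.$$
Thus the second term has norm at most $16\delta^2/s$.

Finally, $N(z)\ge s/2$ and
$$N(z)\,|a(\xi)-a(z)|=|a(\xi)(N(z)-N(\xi))+\xi_1-z_1|\le2\delta.$$
So the third term has norm at most $8\delta^2/s$. □

## 3. Levenberg-Marquardt method.

As in [16], each iteration first tries a full step and uses a line search if that step fails. Our full step is undamped and solves the model $(A-V(\xi))x=b$. The blocks of the *anchor* $\xi$ are copied from different past iterates.

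**Algorithm 3.1.** [Levenberg-Marquardt algorithm with lazy linearization]

**Step 0:** Choose $x_0\in\mathbb R^n$. Set $k=0$ and $\xi=0$. For each block $i$, set $\Lambda_i=4$, $M_i=2$ and $j_i=0$.

**Step 1:** Let $f_k=\|F(x_k)\|$. Stop if $f_k=0$.

**Step 2:** For each $i$, evaluate the tests

- (T1) $n_i\ge2$ and $s(x_k^i)\ge\Lambda_if_k$;
- (T2) $\operatorname{sg}(x_k^i)\ne\operatorname{sg}(\xi^i)$ and $\ell(x_k^i)\ge M_if_k$.

If (T1) holds, set $\Lambda_i:=2^{-j_i}(s(x_k^i)/f_k)^2$ and then $j_i:=j_i+1$. If (T2) holds, set $M_i:=M_i^2$. If either holds, *refresh* block $i$ by setting $\xi^i:=x_k^i$.

**Step 3:** If $\hat x_k=(A-V(\xi))^{-1}b$ exists and $\|F(\hat x_k)\|\le f_k/2$, set $x_{k+1}=\hat x_k$ and go to Step 5.

**Step 4:** Set $\rho=f_k/(4\sqrt r)$, $H(z)=Az-\Phi_\rho(z)-b$ and $\Psi=\frac12\|H\|^2$. Starting from $z=x_k$, repeat the following while $\|H(z)\|>f_k/4$.

1. With $J=H'(z)$, let $d$ minimize $\|H(z)+Jd\|^2+\|d\|^2$ over a subspace containing $p=(A^TA)^{-1}J^TH(z)$.
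2. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(z+\alpha d)\le\Psi(z)+\frac18\alpha\nabla\Psi(z)^Td$.
3. Replace $z$ by whichever of $z+\alpha d$ and $z-A^{-1}H(z)$ gives the smaller value of $\Psi$.

Then set $x_{k+1}=z$.

**Step 5:** Set $k:=k+1$ and return to Step 1.

Taking the whole space in Step 4 gives (2) with $\mu=1$. For operation counts we take the line through $p$, so that $d$ costs $O(n^2)$ once $A^{-1}$ is known. A fixed number of conjugate gradient steps preconditioned by $A^TA$ would serve equally well.

**Lemma 3.1.** *Under (A1), Step 4 terminates and gives $f_{k+1}\le f_k/2$. Under (A2), its loop is executed $O(\sqrt r\kappa^4)$ times, and under (A3) it is executed $O(\kappa)$ times. Each execution costs $O(n^2)$ operations.*

*Proof.* We have $\|H-F\|\le f_k/4$ everywhere. So the loop starts with $\|H\|\le5f_k/4$, and at termination $\|F\|\le f_k/2$.

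By (A1) and homogeneity, $\|Ax-|x|\|\ge c\|x\|$ for some $c>0$. Hence the set $\{\|H\|\le5f_k/4\}$ is compact. By Lemma 2.2, some $\bar\kappa\ge1$ bounds $\|A^{-1}\|$ and bounds $\|J^{-1}\|$ on this set. Under (A2) we may take $\bar\kappa=\kappa$.

Write $h=\|H(z)\|$ and $\Delta=-\nabla\Psi(z)^Td$. Optimality of $d$ gives $\Delta=\|Jd\|^2+\|d\|^2$, and the minimum value of the subproblem is $h^2-\Delta$. The matrices $JA^{-1}=I-\Phi_\rho'A^{-1}$ and $AJ^{-1}=I+\Phi_\rho'J^{-1}$ have norm at most $2\bar\kappa$. Thus $g=(JA^{-1})^TH(z)$ satisfies $\|g\|\ge h/(2\bar\kappa)$. Comparing $d$ with the best multiple of $p=A^{-1}g$ yields
$$\Delta\ge\frac{\|g\|^4}{\|Jp\|^2+\|p\|^2}\ge\frac{h^2}{20\bar\kappa^4}.$$

For $0<\alpha\le1$ we have $\|H(z)+\alpha Jd\|^2\le h^2-\alpha\Delta$. Lemma 2.1 then gives
$$\|H(z+\alpha d)\|\le h-\frac{\alpha\Delta}{2h}+\frac{2\alpha^2\Delta}\rho.$$
If also $\alpha\le\rho/(8h)$, the right side is at most $h-\alpha\Delta/(4h)$, which implies the Armijo condition. Since $\rho/h\ge1/(5\sqrt r)$, the accepted step satisfies $\alpha\ge1/(80\sqrt r)$. Each execution therefore multiplies $h^2$ by at most $1-1/(6400\sqrt r\bar\kappa^4)$.

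Under (A3), we also have
$$\|H(z-A^{-1}H(z))\|=\|\Phi_\rho(z)-\Phi_\rho(z-A^{-1}H(z))\|\le h/\sigma_{\min}(A).$$
The loop only has to reduce $h$ by a factor 5, so both counts follow.

Once $Az$ and $Ad$ are known, each of the $O(\log(2r))$ line search trials costs $O(n)$. The remaining work is a bounded number of matrix-vector products. □

**Theorem 3.2.** *Suppose that (A1) holds. For every $b$ and $x_0$, equation (1) has a unique solution $x_*$, and Algorithm 3.1 either stops at $x_*$ or converges to $x_*$.*

*Proof.* By Lemma 3.1, $f_k\le2^{-k}f_0$. The inequality $\|Ax-|x|\|\ge c\|x\|$ shows that the iterates are bounded. A final iterate or accumulation point solves (1), and (A1) allows only one solution. □

From now on, assume (A2). Then $\|x_k-x_*\|\le\kappa f_k$, and (5) gives
$$|\lambda_j(x_k^i)-\lambda_j(x_*^i)|\le\sqrt2\,\kappa f_k.\tag{7}$$
The same bound holds for $s(\cdot)$ and $\ell(\cdot)$. Fix $\varepsilon\in(0,1)$, let $K$ be the first index with $f_K\le\varepsilon f_0$, and put
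$$L=\log\log(4\kappa/\varepsilon).$$

**Lemma 3.3.** *Fix a block $i$.*

*(a) Test (T1) holds in at most $L+1$ iterations $k<K$. If $n_i\ge2$, then $s(x_k^i)<\Lambda_if_k$ after every execution of Step 2.*

*(b) Test (T2) holds at most $\log\log(3\kappa)+2$ times in the entire run. If $\ell(x_*^i)\ge11\kappa^2f_k$, then $\operatorname{sg}(\xi^i)=\operatorname{sg}(x_*^i)$ after Step 2 of iteration $k$.*

*Proof.* (a) Let (T1) hold at iterations $k_0<k_1<\cdots$, and let $R_j=s(x_{k_j}^i)/f_{k_j}$. Then $R_0\ge4$ and $R_{j+1}\ge2^{-j}R_j^2$. The numbers $v_j=2^{-j-1}R_j$ therefore satisfy $v_0\ge2$ and $v_{j+1}\ge v_j^2$. In particular, the new threshold $2^{-j}R_j^2=2v_jR_j$ exceeds $R_j$, which proves the second assertion.

We also have $R_j/R_0\ge v_j/v_0\ge2^{2^j-1}$. On the other hand, (7) gives
$$R_jf_{k_j}\le(R_0+3\kappa)f_{k_0}\le2\kappa R_0f_0.$$
If $k_j<K$, these inequalities imply $2^{2^j}\le4\kappa/\varepsilon$, that is, $j\le L$.

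(b) Call an occurrence of (T2) *decisive* if the tested value of $M_i$ is at least $3\kappa$. If this happens at iteration $k$, then $\ell(x_*^i)>\sqrt2\kappa f_k$ by (7). From then on, block $i$ of every iterate and of the anchor has the signs of $x_*^i$. So (T2) never holds again.

The successive values of $M_i$ are $2^{2^t}$, $t=0,1,\dots$, and at most $\log\log(3\kappa)+1$ of them are below $3\kappa$. This proves the count.

Now let $\ell(x_*^i)\ge11\kappa^2f_k$. If a decisive occurrence precedes iteration $k$, we are done. Otherwise the tested value satisfies $M_i<9\kappa^2$. By (7), $\ell(x_k^i)\ge9\kappa^2f_k$ and $\operatorname{sg}(x_k^i)=\operatorname{sg}(x_*^i)$. Thus Step 2 corrects any wrong sign in the anchor. □

We next bound the error of the stale model. Put $\theta=128\kappa^2$ and $\Gamma=18\kappa\theta$. For the analysis only, form a list of pairs $(t,\gamma)$ as follows.

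- Each block $i$ contributes $(s(x_*^i)/\theta,\ \Gamma)$ and $(\ell(x_*^i)/\theta,\ \Gamma)$ at the start.
- Occurrence number $j=0,1,\dots$ of (T1) in block $i$ contributes $(s(x_*^i)/(2\Lambda_i),\ 2^{-j}\Gamma)$, where $\Lambda_i$ is the threshold just computed.

Let $\mathcal T_k$ be the list after Step 2 of iteration $k$.

**Lemma 3.4.** *At every iteration, $\hat x_k$ exists and*
$$4\|F(\hat x_k)\|^2\le\sum_{(t,\gamma)\in\mathcal T_k,\ t<f_k}\gamma^2t^2.\tag{8}$$

*Proof.* Existence follows from Lemma 2.2 applied at $\xi$. Let $E=V(\xi)x_*-|x_*|$. Then $(A-V(\xi))(\hat x_k-x_*)=E$, so $\|\hat x_k-x_*\|\le\kappa\|E\|$. Moreover, $F(\hat x_k)=V(\xi)\hat x_k-|\hat x_k|$, and $x\mapsto V(\xi)x-|x|$ is 2-Lipschitz. Hence
$$\|F(\hat x_k)\|\le3\kappa\|E\|.$$
We claim that each $\|E^i\|$ is bounded by a sum of at most two terms $\gamma t/(9\kappa)$, coming from distinct pairs of block $i$ with $t<f_k$. This gives (8), because $4\cdot9\cdot2\le81$.

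Write $s=s(x_*^i)$ and $\ell=\ell(x_*^i)$. If $s<\theta f_k$, then $\|E^i\|\le2s$, which is the term of the first pair. So assume $s\ge\theta f_k$. If $n_i=1$, then $\ell=s$, and $E^i=0$ by Lemma 3.3(b).

Let $n_i\ge2$. By Lemma 3.3(a) and (7),
$$\Lambda_if_k>s(x_k^i)\ge s/2\ge64\kappa^2f_k.$$
So (T1) has occurred. Let its latest occurrence have number $j$, at iteration $k_j\le k$. Its pair has $t=s/(2\Lambda_i)=2^{j-1}s/R_j^2<f_k$. Also $R_j^2\ge\Lambda_i>64\kappa^2$, so (7) gives
$$s\ge\tfrac34R_jf_{k_j}\ge6\kappa f_{k_j}.$$
The anchor $\xi^i$ was set at iteration $k_j$ or later. Hence Lemma 2.3 applies with $\delta=\kappa f_{k_j}$. Its first term satisfies
$$\frac{24\kappa^2f_{k_j}^2}s\le\frac{128\kappa^2s}{3R_j^2}\le2^{-j}\theta t\le\frac{2^{-j}\Gamma t}{9\kappa}.$$
By Lemma 3.3(b), the additional term $2\ell$ occurs only if $\ell<\theta f_k$. In that case it is the term of the second pair. This proves the claim. □

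We can now prove the main result.

**Theorem 3.5.** *Suppose that (A2) holds. Put $S=\sqrt r\kappa^4$, or $S=\kappa$ if (A3) holds. For every $b$, $x_0$ and $\varepsilon\in(0,1)$, Algorithm 3.1 has the following properties.*

*(a) Before iteration $K$, each block is refreshed at most $L+\log\log(3\kappa)+3$ times.*

*(b) Step 4 is entered $O(r\log^2(2\kappa))$ times in the entire run, and $K\le rL+O(r\log^2(2\kappa))$.*

*(c) The point $x_K$ satisfies $\|F(x_K)\|\le\varepsilon f_0$ and $\|x_K-x_*\|\le\kappa\varepsilon f_0$. It is computed in*
$$O\big(n^3\log\log(4\kappa/\varepsilon)+S\,rn^2\log^2(2\kappa)\big)$$
*operations.*

*(d) For the standard AVE, the algorithm stops at the exact solution after $O(Sn^3\log(2\kappa))$ operations.*

*Proof.* Part (a) follows from Lemma 3.3.

(b) Define $\chi(\gamma)=\sum_{l\ge0}\min\{1,4^{-l}\gamma^2\}$. Then $\chi(\gamma)\le\frac43\gamma^2$ for $\gamma\le1$, and $\chi(\gamma)\le\log\gamma+3$ for $\gamma\ge1$. Summing over all pairs ever created gives
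$$X:=\sum_{(t,\gamma)}\chi(\gamma)\le r\Big(2\chi(\Gamma)+\sum_{j\ge0}\chi(2^{-j}\Gamma)\Big)=O(r\log^2(2\kappa)).$$

Pairs with $t=0$ contribute nothing to (8). If $t>0$, the indices with $f_k>t$ form a finite initial segment. Counting backwards from its end and using $f_{k+1}\le f_k/2$, we obtain
$$\sum_{k:\,f_k>t}\min\{1,\gamma^2t^2/f_k^2\}\le\chi(\gamma).\tag{9}$$

If Step 4 is entered at iteration $k$, then $f_k<2\|F(\hat x_k)\|$. By (8),
$$1\le\sum_{(t,\gamma)\in\mathcal T_k,\ t<f_k}\min\{1,\gamma^2t^2/f_k^2\}.$$
Summing over these $k$ and using (9) shows that Step 4 is entered at most $X$ times.

Whether or not $\hat x_k$ is accepted, we have $f_{k+1}\le\|F(\hat x_k)\|$. So, whenever $f_{k+1}>0$,
$$1\le\sum_{(t,\gamma)\in\mathcal T_k,\ t<f_k}\min\{1,\gamma^2t^2/f_{k+1}^2\}.\tag{10}$$
Sum this over $k\le K-2$. For a fixed pair, the last index with $f_k>t$ contributes at most 1. The other indices contribute at most $\chi(\gamma)$ in total, by (9). At most $r(L+3)$ pairs are involved, so $K\le1+r(L+3)+X$.

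(c) Compute $A^{-1}$ once, and maintain $B=(A-V(\xi))^{-1}$, performing the refreshes one at a time. A refresh of block $i$ adds $UDU^T$ to $V(\xi)$, where $U$ consists of $n_i$ columns of the identity and $D\in\mathbb R^{n_i\times n_i}$. The new inverse is
$$B+BU(I-DU^TBU)^{-1}DU^TB.$$
The inner inverse exists because the old and new matrices are both nonsingular by Lemma 2.2. The update costs $O(n^2n_i)$.

By (a), all updates together cost $O(L\sum_in^2n_i)=O(n^3L)$. The remaining work in Steps 1–3 is $O(n^2)$ per iteration. Each entry into Step 4 costs $O(Sn^2)$ by Lemma 3.1. Now use (b) and $r\le n$.

(d) Here (T1) never holds. So there are only $2n$ pairs, and $X=O(n\log(2\kappa))$. By (10), at most $2n+X$ indices satisfy $f_{k+1}>0$, and the algorithm stops. The cost follows as in (c), using Lemma 3.3(b) to count the refreshes. □

Under (A3), the overhead in Theorem 3.5 is large when $\sigma_{\min}(A)$ is close to 1. Parts (a) and (b) use only one property of Step 4, namely that it at least halves the residual. We may therefore replace it by a short-step continuation in the style of [6, 8], anchored at the current point as in Halpern's iteration [9].

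**Step 4′:** Put $R=2\kappa f_k$, $\bar y=Ax_k-b$, $\beta=1/(400\sqrt r)$, $\nu_l=(1+\beta)^{-l}$ and $\rho_l=R\sqrt{\nu_l}$. Start from $z_0=x_k$ and $y_0=\Phi_R(x_k)$. For $l=1,2,\dots$, solve the linear system
$$y_l=\Phi_{\rho_l}(z_{l-1})+\Phi_{\rho_l}'(z_{l-1})(z_l-z_{l-1}),\qquad Az_l-b=(1-\nu_l)y_l+\nu_l\bar y.\tag{11}$$
Let $x_{k+1}$ be the first $z_l$ with $\|F(z_l)\|\le f_k/(2r\kappa)$.

**Lemma 3.6.** *Under (A3), the systems (11) are nonsingular and $\|F(z_l)\|\le4\sqrt r\rho_l$. Hence Step 4′ solves $O(\sqrt r\log(2r\kappa))$ linear systems.*

*Proof.* Nonsingularity follows from $\|\Phi_\rho'\|\le1$.

We use the quadratic representation, given blockwise by $P(u)=[\lambda_1^2,\lambda_2^2;\lambda_1\lambda_2]_u$. For $c,u\in\operatorname{int}\mathcal K$, the matrix $Q=P(c)$ maps $\operatorname{int}\mathcal K$ onto itself and satisfies [7, Chapters II and III]
$$(Qu)^{-1}=Q^{-1}u^{-1},\qquad P(Qu)=QP(u)Q.\tag{12}$$
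The matrices $G^{\pm1}$ and $P(u)^{\pm1/2}$ have this form, and $P(u)^{1/2}e=u$.

Drop the index $l$. Let $G=G_\rho(z_{l-1})$, and define $\eta$ by $z-z_{l-1}=\frac\rho2(G^{-1}+G)\eta$. For $l=0$, use $z_{-1}=z_0$, so that $\eta=0$. By (6),
$$u:=y+z=\rho G^{-1}(e+\eta),\qquad v:=y-z=\rho G(e-\eta).$$
We prove by induction that $\|\eta\|\le1/20$.

*Consequences of the induction hypothesis.* We have $u,v\in\operatorname{int}\mathcal K$ and $u^Tv\le r\rho^2$. Hence, for every $x$,
$$\|y-|x|\|^2-\|z-x\|^2=(u-2x_+)^T(v-2x_-)\le r\rho^2.\tag{13}$$
Since $\|\bar y-|x_*|\|\le R$, the second equation in (11), which also holds for $l=0$, gives
$$\|z-x_*\|^2\le\|A(z-x_*)\|^2\le(1-\nu)\|y-|x_*|\|^2+\nu R^2.$$
Together with (13) at $x=x_*$, this yields $\|y-|x_*|\|^2\le(r+1)R^2$. Thus $\|y-\bar y\|\le3\sqrt rR$. Now (13) at $x=z$ gives
$$\|F(z)\|\le\|y-|z|\|+\nu\|y-\bar y\|\le4\sqrt r\rho.$$

*Change of the parameter.* Mark quantities at index $l+1$ by a prime, and put $\zeta=\Phi_{\rho'}(z)-y$. By (6),
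$$u+\zeta=\rho'G'^{-1}e,\qquad v+\zeta=\rho'^2(u+\zeta)^{-1}.$$
Let $q=v-\rho'^2u^{-1}$. By (12) and (5),
$$\|P(u)^{1/2}q\|=\|\rho^2(e-\eta\circ\eta)-\rho'^2e\|\le\rho'^2\Big(\beta\sqrt r+\frac{(1+\beta)\sqrt2}{400}\Big)\le\frac{\rho'^2}{160}.$$
Put $\tau=P(u)^{-1/2}\zeta$, so that $e+\tau\in\operatorname{int}\mathcal K$. Take the inner product of $\zeta+\rho'^2(u^{-1}-(u+\zeta)^{-1})=-q$ with $\zeta$. This gives
$$\frac{\|\tau\|^2}{1+\sqrt2\|\tau\|}\le\tau^T\big(e-(e+\tau)^{-1}\big)\le\frac{\|\tau\|}{160},$$
where the first inequality comes from the spectral decomposition of $\tau$. Hence $\|\tau\|\le1/158$, and
$$\|G'\zeta\|^2/\rho'^2=\zeta^TP(u+\zeta)^{-1}\zeta=\tau^TP(e+\tau)^{-1}\tau\le80^{-2}.$$
Exchanging the roles of $u$ and $v$ gives $\|G'^{-1}\zeta\|\le\rho'/80$ as well.

*The next step.* Subtracting consecutive equations (11), we get
$$A(z'-z)=(1-\nu')(y'-y)+\nu'\beta(y-\bar y).$$
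By (A3) and convexity, $\|z'-z\|^2\le\|y'-y\|^2+(3\rho'/400)^2$. On the other hand,
$$\|y'-y\|^2-\|z'-z\|^2=(G'\zeta+\rho'\eta')^T(G'^{-1}\zeta-\rho'\eta').$$
Therefore $\|\eta'\|^2\le\|\eta'\|/40+80^{-2}+(3/400)^2$, which implies $\|\eta'\|\le1/20$. □

**Theorem 3.7.** *Suppose that (A3) holds and $\kappa$ is known. For every $b$, $x_0$ and $\varepsilon\in(0,1)$, Algorithm 3.1 with Step 4′ reaches $\|F(x_K)\|\le\varepsilon f_0$ in*
$$O\Big(n^3\Big[\log\log(4\kappa/\varepsilon)+\sqrt r\,\min\big\{\log(2r\kappa/\varepsilon),\ r\log^3(2r\kappa)\big\}\Big]\Big)$$
*operations.*

*Proof.* Theorem 3.5(a) and (b) remain valid. Step 4′ is entered $O(r\log^2(2\kappa))$ times. By its stopping rule, it is also entered at most $1+\log(1/\varepsilon)/\log(2r\kappa)$ times before iteration $K$. Lemma 3.6 bounds the cost of each entry. The other steps cost $O(n^3L+Kn^2)$. This is within the stated bound, because $K\le rL+O(r\log^2(2\kappa))$ and $K\le1+\log(1/\varepsilon)$. □

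**Remark 1.** **(a)** The bracket in Theorem 3.7 is always $O(\sqrt r\log(2r\kappa/\varepsilon))$, the order of a short-step path-following count. For fixed $A$, it grows only like $\log\log(1/\varepsilon)$.

**(b)** No bound uniform in $x_0$ holds for the unchanged algorithm of [16]. There $\mu=\|H\|^\gamma$ with $\gamma\ge1$, so under (A3) every step has length at most $\max\{\|A\|+1,\kappa\}$. The number of steps needed to halve the error thus grows at least linearly with $\|x_0-x_*\|$.

**(c)** The results cover the complementarity problem $v=Mu+q$, $u,v\in\mathcal K$, $u^Tv=0$, with $M+M^T$ positive definite. Scale $M$ and $q$ so that $\|M\|<1$, and substitute $u=|x|-x$, $v=|x|+x$. This gives (1) with $A=-(I-M)^{-1}(I+M)$. Condition (A3) holds because $\|(I+M)w\|^2-\|(I-M)w\|^2=4w^TMw$.

## 4. Comparison with Newton's method.

The comparison in this section is analytic; we report no numerical experiments. By a *linearization method* we mean any iteration
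$$x_0=A^{-1}b,\qquad x_{k+1}=(A-V(\xi))^{-1}b,$$
in which $\xi=0$ initially, and an arbitrary set of blocks is refreshed by $\xi^i:=x_k^i$ at iteration $k$. Refreshing every block at every iteration gives the generalized Newton method, that is, the full step (2) without damping or smoothing.

**Problem 4.1.** Let $\mathcal K=(\mathcal K^3)^r$. Given an integer $m\ge1$, put $\eta=28^{-2^m}$ and $s_i=\eta^{i-1}$. For $x^i=(\alpha_i,\beta_i,\gamma_i)$ and $\gamma_0=0$, define
$$(Ax)^i=(6\gamma_i-\gamma_{i-1},\ 6\beta_i,\ 6\alpha_i),\qquad b^i=(-s_i,\ 6s_i,\ 0).$$
The matrix $A$ differs from six times a permutation matrix by a matrix of norm at most 1. Hence $\sigma_{\min}(A)\ge5$ and $\kappa=1$. The solution is $x_*^i=(0,s_i,0)$.

**Theorem 4.1.** *Let $m=\lfloor\log\log(1/\varepsilon)-\log(5r)\rfloor\ge1$. On Problem 4.1, a linearization method that reaches $\|F(x_K)\|\le\varepsilon\|F(x_0)\|$ refreshes every block at least $m$ times, and $K\ge rm$. In particular, the generalized Newton method linearizes every cone at least $rm$ times, although each of its steps at least halves the residual.*

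*Proof.* We first show by induction that $x_k^i=(0,s_i,-w_{i,k})$ with $w_{i,k}\ge0$. Put $w_{0,k}=0$. For vectors of this form, the second and third equations in each block of $(A-V(\xi))x_k=b$ hold automatically. If $\xi^i=0$, the first equation reads $6w_{i,k}=w_{i-1,k}+s_i$. If $\xi^i=(0,s_i,-s_iv)$ with $v\ge0$, it reads
$$\Big(6+\frac v{\sqrt{1+v^2}}\Big)w_{i,k}=w_{i-1,k}+s_i\Big(1-\frac1{\sqrt{1+v^2}}\Big).$$
These equations have a nonnegative solution, and the linear system is nonsingular. This proves the claim.

Put $u_{i,k}=w_{i,k}/s_i$. Since $1-(1+v^2)^{-1/2}\ge\frac14\min\{1,v^2\}$, we obtain
$$u_{i,k}\ge\frac{u_{i-1,k}}{7\eta}\quad(i\ge2),\qquad u_{i,k}\ge\frac{\min\{1,v^2\}}{28},\tag{14}$$
where a zero anchor counts as $v=\infty$.

Let $K_0=0$, and let $K_i$ be the first $k$ with $u_{i,k}<28\eta$. For $k<K_r$ we have
$$\|F(x_k)\|\ge4\|x_k-x_*\|\ge112\eta^r.$$
Also $\|F(x_0)\|=\|A^{-1}b\|<2$, and $\varepsilon\le\eta^r$ by the choice of $m$. Hence $K_r\le K$. For $k<K_{i-1}$, the first inequality in (14) gives $u_{i,k}\ge4$. In particular, $K_{i-1}\le K_i$.

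Now let $k\ge K_{i-1}$, and suppose that block $i$ is refreshed $j$ times in iterations $K_{i-1},\dots,k-1$. We claim that
$$u_{i,k}\ge28\cdot28^{-2^{j+1}}.$$
For $j=0$ the anchor has $v\ge4$, and (14) gives the claim. For $j\ge1$ the anchor comes from an iterate preceded by $j-1$ such refreshes. By induction $v\ge28\cdot28^{-2^j}$, and (14) again gives the claim.

At $k=K_i$, the claim forces $j\ge m$. So block $i$ is refreshed at least $m$ times in iterations $K_{i-1},\dots,K_i-1$. These ranges are disjoint, and therefore $K\ge rm$.

Finally, a generalized Newton step satisfies $\|F(x_{k+1})\|\le2\|x_{k+1}-x_k\|\le\frac12\|F(x_k)\|$. □

The comparison can be summarized as follows.

- On Problem 4.1, the generalized Newton method linearizes each cone at least $r\log\log(1/\varepsilon)-O(r\log(2r))$ times. A safeguard that accepts steps halving the residual never intervenes.
- On the same problem, Algorithm 3.1 linearizes each cone at most $\log\log(1/\varepsilon)+O(1)$ times. Its cost is $O(n^3\log\log(1/\varepsilon))$, against order $n^4\log\log(1/\varepsilon)$ for Newton's method with a dense factorization at each step, as $\varepsilon\to0$.
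- The leading coefficients $1$ and $r$ in Theorem 3.5(a) and (b) match the lower bounds for linearization methods. Those lower bounds concern this class only, and do not cover methods that insert other steps, such as Step 4.
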